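# Estimating a Chaotic Probability Model without Discovering Its Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

In a chaotic probability model, a mechanism $F$ picks a measure from a set $\mathbf M$ before each outcome of a time series. Fierens and Fine proposed that such models are useful when $\mathbf M$ can be estimated although $F$ is computationally too hard to discover. We formalize this regime for finite sample spaces, requiring the estimator to be **sound**: on no source may it overstate the convex hull of the measures in use. We prove that the regime contains an efficiently simulable source **if and only if one-way functions exist**.

If they exist, a single sound polynomial-time estimator recovers any finite set of rational measures (at least two, with no impossible outcome) from a suitably constructed source. Yet no polynomial-size analyst can predict the choices of $F$, reconstruct a choice better than its own outcome allows, or find, even in hindsight, a selection rule giving significant evidence of more than one measure. The source proves its own imprecision in zero knowledge. On $n$ outcomes these statements hold within a tolerance $n^{-1/2+\gamma}$, for any fixed $\gamma>0$, and the exponent $1/2$ is optimal.

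If one-way functions do not exist, then on every simulable source, for infinitely many $n$, a bounded number of feasible selection rules expose, up to convex hull and any fixed accuracy, everything a sound estimator can report.

**Keywords:** imprecise probability, chaotic probability, frequentist interpretation, selection rules, one-way functions, zero knowledge

## 1 Introduction

### 1.1 Orientation

Fierens and Fine [6] treat a set $\mathbf M$ of probability measures as an objective description of a source. A causal function $F$ selects a member of $\mathbf M$ at each time, and the next outcome is drawn from it. If $F$ is simple, an analyst learns it and obtains a precise model. If its choices are independent and identically distributed, the data show only one average measure. Their case for using $\mathbf M$ therefore rests on a **middle regime**, in which $\mathbf M$ can be estimated while $F$ stays beyond the analyst's computational reach [6, Section 2.1].

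They describe this regime informally and do not prove that it exists. In their example, the selection rules that display $\mathbf M$ are built from $F$, so whoever finds the rules has found the mechanism. We ask whether estimation and discovery can really be separated.

Two easy answers must be excluded. A source could spell out the name of $\mathbf M$ to a credulous estimator. We therefore require estimators to be valid on **every** source, including one that lies. A source could also make pseudo-random choices and disclose its seed at the end. We therefore require $F$ to stay hidden **after the whole record has been examined**. We show that both requirements can be met together exactly when one-way functions exist.

### 1.2 Previous Work

Frequentist accounts of sets of measures include Walley and Fine [23] and Fröhlich et al. [9][10]. Estimation along subsequences is developed in [3][6]. Rêgo and Fine [20], and subsequently Fierens, Rêgo and Fine [7], give a universal method of choosing the selection rules. These subsequence methods exhibit rules that expose $\mathbf M$. On our sources such rules exist but cannot feasibly be found.

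De Cooman and De Bock [4, Theorem 37] construct paths that are random for an interval and for no computable forecasting system of smaller maximal width. Persiau et al. [19] connect this phenomenon with non-computable precise models. Such paths have probability zero under every computable precise forecasting system. Theorem 4 obtains a finite counterpart from a source that can be simulated in polynomial time.

In computer science, processes whose conditional measures lie in a given set go back to Santha and Vazirani [21]. Yao [24] showed that next-bit prediction is a universal test of fair coins, and Schrift and Shamir [22] studied biased sources. Gaps between next-symbol and whole-sequence notions of computational entropy are exploited in [14].

Our construction borrows zero-knowledge proofs [12] in Blum's form [1], Naor's commitments [18], and sampling by extractors [13][25]. Embedding an interactive proof in a sequence of forecasts and outcomes is an idea of Fortnow and Vohra [8], pursued further by Chung, Lui and Pass [2]. Dodis et al. [5] showed that interactive proofs can remain sound with imperfect coins. Our converse uses inversion and extrapolation in the absence of one-way functions [16][17]. What we add is a proof conducted wholly inside one time series, about that series, with challenges that a dishonest source can influence. To our knowledge, the resulting separation of sound estimation from discovery, and its converse, are new.

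### 1.3 Overview

Section 2 defines what it means to conceal a mechanism. Section 3 defines sound estimation and states the main equivalence (Theorem 1), followed by the completeness of subsequence analysis when one-way functions fail (Theorem 2), the limit on concealment (Theorem 3), and a consequence for interval forecasts (Theorem 4). Section 3.5 gives the construction (Theorems 5 and 6). Proofs are in the appendices.

## 2 From a Model to Its Data

### 2.1 Models, Sources and Analysts

Fix a finite sample space $\mathbf X$ with $\xi\ge2$ elements. Let $\mathbf P$ be the set of probability measures on it, with metric $d(\mu,\nu)=\max_z|\mu(z)-\nu(z)|$. We write $ch$ for convex hull, $[\mathbf K]^\theta$ for the open $\theta$-neighborhood of $\mathbf K$, and $B(\theta,\mu)$ for an open ball. Unmarked logarithms are natural. All statements concern sufficiently large lengths $n$.

A **source** is a sequence of laws $P_n$ on $\mathbf X^n$. Its conditional measures are $p_k=P_n(X_k\in\cdot\mid X^{k-1})$.

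A quantity is **negligible**, written $\mathrm{negl}$, if it is $O(n^{-c})$ for every $c$. A procedure is **feasible** if it is computed by circuits of size polynomial in $n$. These may be randomized, except that selection rules, forecasters and estimators are deterministic. Two sequences of random objects are **indistinguishable** if every feasible test accepts them with probabilities that differ negligibly. A source is **simulable** if a polynomial-time randomized algorithm samples it up to negligible total variation.

A **one-way function** is a polynomial-time function $f$ such that every feasible procedure, given $f(s)$ for uniform $s\in\{0,1\}^n$, finds a preimage with only negligible probability.

**Definition 1 (Model and Keyed Source)**

**(a)** *A* **model** *$\pi$ consists of a set $\mathbf M=\{\mu_1,\dots,\mu_N\}\subset\mathbf P$, with $N\ge2$, and positive weights $w_i$ summing to one. The numbers $w_i,\mu_i(z)$ are rational with a common denominator at most $\log n$. The mean $\mu_0=\sum_iw_i\mu_i$ gives every outcome positive probability.*

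**(b)** *A* **keyed source** *for $\pi$ draws a uniform binary key $s$. At time $k$ it computes an index $I_k=F(s,X^{k-1})$ and draws $X_k$ from $\mu_{I_k}$. The function $F$ is computable in time polynomial in $n$, given $n$ and $\pi$.*

Each value of the key gives a process of the kind considered in [6]. The analyst may know $\pi$ and the program for $F$, but not the key. Probabilities include the draw of the key.

Put $\pi(i,z)=w_i\mu_i(z)$, $\pi(i\mid z)=\pi(i,z)/\mu_0(z)$ and $\phi=\min_z\mu_0(z)$. Number the measures so that $\mu_1\ne\mu_0$. The bound on denominators gives

$$N\le\log n,\qquad w_i\ge\frac1{\log n},\qquad \min\{\phi,\ d(\mu_1,\mu_0)\}\ge\frac1{\log^2n}.\tag{1}$$

A fixed rational model meets the bound for large $n$. We also allow $\pi$ to vary with $n$. Thus models can converge from inside, in Hausdorff distance, to any infinite closed set in which rational measures are dense and no outcome is impossible. Convexity is not required.

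### 2.2 Concealment

A causal selection rule is a function $\psi$ from histories to $\{0,1\}$. Write $\psi_k=\psi(X^{k-1})$. Following [6], the length, empirical measure and average conditional measure of the selected subsequence are

$$\lambda_\psi=\sum_k\psi_k,\qquad \bar\mu_\psi(z)=\frac1{\lambda_\psi}\sum_k\psi_k1\{X_k=z\},\qquad \bar\nu_\psi=\frac1{\lambda_\psi}\sum_k\psi_kp_k .$$

Our standard of secrecy is the source whose indices are *i.i.d.* with law $w$, where there is no mechanism to discover. Let $I^{-k}$ denote all the indices except $I_k$.

**Definition 2 (Concealment)** *A keyed source is* **$\delta$-concealed**, *where $\delta=\delta_n$, if the following hold. In (a) and (b), $D$ is any feasible $\{0,1\}$-valued procedure and the negligible terms are uniform in $k$.*

**(a) No prediction.** *For every set $\mathbf S$ of pairs $(i,z)$,*
$$\Big|\mathrm E\big[D(I^{k-1},X^{k-1})\big(1\{(I_k,X_k)\in\mathbf S\}-\pi(\mathbf S)\big)\big]\Big|\le\delta\,\mathrm ED+\mathrm{negl}.$$

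**(b) No reconstruction.** *For every $i$,*
$$\Big|\mathrm E\big[D(I^{-k},X^n)\big(1\{I_k=i\}-\pi(i\mid X_k)\big)\big]\Big|\le\delta\,\mathrm ED+\mathrm{negl}.$$

**(c) Homogeneity in hindsight.** *Let $\Psi$ be a family of rules indexed by $b$-bit strings and feasibly evaluated from the index and the history. Let a feasible procedure choose $\psi\in\Psi$ after seeing $(I^n,X^n)$. Then, for all $m\ge1$ and $\theta>0$,*
$$P_n\big(\lambda_\psi\ge m,\ d(\bar\mu_\psi,\mu_0)>\theta+\delta\big)\le4\xi\,2^be^{-\theta^2m}+\mathrm{negl}.$$
*Here $b,m,\theta$ may depend on $n$.*

Part (b) says that the entire record, together with every other choice, reveals essentially no more about $I_k$ than $X_k$ does. Part (c) is a bound of the form one would use to guard against overfitting *i.i.d.* data. It must hold even when $\Psi$ is exponentially large and contains rules that do expose $\mathbf M$.

## 3 From the Data Back to the Model

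### 3.1 Sound Estimation

Subsequence analysis is trustworthy because of the following standard martingale inequality.

**Lemma 1** *For every law on $\mathbf X^n$, causal rule $\psi$, outcome $z$, and $\theta,t>0$,*
$$P\Big(\Big|\sum_k\psi_k\big(1\{X_k=z\}-p_k(z)\big)\Big|\ge\theta\lambda_\psi+t\Big)\le2e^{-8\theta t}.$$

Hence frequencies along a limited family of long subsequences stay near the convex hull of the conditional measures, whatever the mechanism. This is the outer inclusion in [6, Theorem 3]. We make it the requirement on all estimators.

**Definition 3 (Soundness)** *An estimator assigns to each $x^n$ a possibly empty set $\hat{\mathbf M}(x^n)\subseteq\mathbf P$. It is* **sound** *if, for every closed convex $\mathbf K\subseteq\mathbf P$, every $\theta>0$, and every source whose conditional measures lie in $\mathbf K$,*
$$P_n\big(\hat{\mathbf M}\not\subseteq[\mathbf K]^\theta\big)=\mathrm{negl}.$$

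The sources in this definition need not be computable. The requirement is one-sided because a mechanism might never use some of the measures available to it. A feasible estimator reports a finite list of rational measures.

### 3.2 Estimation without Discovery

The existence of the middle regime is characterized by

**Theorem 1** *The following are equivalent.*

**(a)** *One-way functions exist.*

**(b)** *For every $\gamma\in(0,1/2)$ there is a sound polynomial-time estimator with the following property. Every model $\pi$ has an $n^{-1/2+\gamma}$-concealed keyed source, with a key of at most $n^\gamma$ bits, on which the estimator returns exactly $\mathbf M$, together with its weights, except with negligible probability.*

**(c)** *There are a simulable source, a measure $\mu_0$, a sound estimator of any computational cost, and $\theta>0$ such that*
$$\liminf_nP_n\big(\hat{\mathbf M}\not\subseteq B(\theta,\mu_0)\big)>0,$$
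*while every feasible rule $\psi$ fixed in advance satisfies, for every $\eta>0$,*
$$P_n\big(\lambda_\psi\ge\log n,\ d(\bar\mu_\psi,\mu_0)>\eta\big)\to0.$$

Statement (c) asks for just one source on which some valid inference goes beyond feasible subsequence analysis. Statement (b) gives exact, efficient recovery of every model with full concealment. These weak and strong readings of the proposal in [6] stand or fall together, and an unconditional proof of either would imply $\mathrm P\ne\mathrm{NP}$.

For example, take two coins with probabilities $0.1$ and $0.9$ and equal weights. Under (a), a fast test can establish that the conditional probabilities were not confined to $[0.11,1]$, nor to $[0,0.89]$. Yet every subsequence the analyst can find has frequency near $1/2$, provided it is long compared with the description of its rule.

### 3.3 The Reach of Subsequence Analysis

The necessity of one-way functions follows from a completeness property of selection rules.

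**Theorem 2** *Suppose one-way functions do not exist. For every simulable source and $\theta>0$, there are feasible rules $\psi^1,\dots,\psi^J$, with $J$ depending only on $\xi$ and $\theta$, and an infinite set of lengths along which every sound estimator satisfies*
$$P_n\Big(\hat{\mathbf M}\subseteq\big[ch\{\bar\mu_{\psi^j}:\lambda_{\psi^j}\ge m\}\big]^\theta\Big)\to1,\qquad m=\log n.$$
*If the estimator's error probabilities in Definition 3 are $O(e^{-n^c})$, one may take $m=n^{c'}$ for any $0<c'<\min(c,1)$.*

The next result needs no unproved assumption. It shows that the exponent $1/2$ in Theorem 1(b) cannot be increased.

**Theorem 3** *Fix a rational $\mu_0$ with positive atoms. Suppose a source satisfies*
$$\Big|\mathrm E\big[D(X^{k-1})\big(1\{X_k=z\}-\mu_0(z)\big)\big]\Big|\le\delta\,\mathrm ED+\mathrm{negl}\tag{2}$$
*for every feasible $\{0,1\}$-valued $D$, uniformly in $k$ and $z$. If $n\delta^2=O(\log n)$, then every feasible sound estimator satisfies $P_n(\hat{\mathbf M}\subseteq B(\theta,\mu_0))\to1$ for every $\theta>0$.*

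### 3.4 Irreducible Imprecision

One might hope to replace $\mathbf M$ by some sharper description that varies with time. Fix an event $\mathbf A$ other than $\emptyset$ and $\mathbf X$. A **forecaster** announces a rational interval $[l_k,r_k]\subseteq[0,1]$ as a function of $x^{k-1}$. It is **correct** for a source if $p_k(\mathbf A)$ always lies in the announced interval. For a fixed model, put
$$\Delta=2\sum_iw_i|\mu_i(\mathbf A)-\mu_0(\mathbf A)|.$$

**Theorem 4** *Assume one-way functions exist. Fix a model and a rational $\eta\in(0,1)$. There is a polynomial-time test of the outcomes and announced intervals such that:*

**(a)** *On every source, every correct forecaster is rejected with negligible probability.*

**(b)** *On the source constructed for Theorem 1(b), every feasible forecaster has negligible probability of escaping rejection while keeping all its widths at most $1-\eta$ and its average width at most $\Delta-\eta$.*

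For two equally weighted coins with probabilities $p<p'$, we have $\Delta=p'-p$. The constant forecast $[p,p']$ is then correct, and every feasible forecaster whose widths are at most $p'-p-\eta$ is refuted. In particular, every feasible precise forecaster is refuted.

### 3.5 Construction of the Source and the Estimator

Assume that one-way functions exist, and take $\gamma$ rational without loss of generality. The record has a **body** of length $n_0=n-o(n)$ and a **tail**. The tail proves that some short program sorts the body into subsequences with the frequencies prescribed by $\pi$. It does not reveal the program.

For a small constant $a>0$, chosen below, put
$$\kappa=\lceil n^a\rceil,\qquad\varepsilon=1/\kappa,\qquad\ell=\kappa^4,\qquad\ell'=\ell\lceil\log_2\xi\rceil .$$
Regard $\mathbf X^\ell$ as a subset of $\{0,1\}^{\ell'}$, and encode models by $\kappa$-bit strings.

A **short mechanism** $C$ is a $\kappa$-bit description of a circuit. The circuit reads $k$ and the preceding $\kappa$ outcomes, padded if necessary, and returns an index $C_k\in\{1,\dots,N\}$. Malformed descriptions and out-of-range outputs yield the index $1$. We say that $C$ **explains $\pi$ within $\eta$** on a list of times if, for every $(i,z)$, the fraction of listed times with $(C_k,x_k)=(i,z)$ is within $\eta$ of $\pi(i,z)$.

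We use two standard tools. The first lets the proof refer to only a small part of the body.

**Lemma 2** *A polynomial-time map assigns to each $u\in\{0,1\}^{\ell'}$ a list $L(u)$ of $\kappa^{O(1)}$ times in $\{1,\dots,n_0\}$, with the following property. For every $H\subseteq\{1,\dots,n_0\}$, the fraction of $L(u)$ lying in $H$ is within $\varepsilon$ of $|H|/n_0$ for all but at most $2^{2\kappa+1}$ strings $u$.*

The second proves that a circuit $y$ of size $\kappa^{O(1)}$ is satisfiable, by a conversation $(u,z_1,v,z_2)$ with challenges $u,v\in\{0,1\}^{\ell'}$. The prover computes $z_1$ from $y,u$ and its coins. It computes $z_2$ using also $v$ and a satisfying assignment.

**Lemma 3** *There are a polynomial-time prover, verifier and simulator, with message lengths fixed polynomials in $\kappa$, such that:*

**(a)** *The verifier accepts every conversation produced by a prover holding a satisfying assignment.*

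**(b)** *Outside a fixed set of at most $2^{2\kappa}$ exceptional strings $u$, if $y$ is unsatisfiable, then for each $z_1$ at most one $v$ admits an accepted $z_2$.*

**(c)** *For every $y$, satisfying assignment, $u$ and $v$, the simulator's output on $(y,u,v)$ is indistinguishable from the prover's $(z_1,z_2)$.*

We apply this to the circuit $y=y(\pi,x^{n_0},u)$ that takes $C$ as input and checks that $C$ explains $\pi$ within $2\varepsilon$ on $L(u)$. It involves only the sampled times and their windows, so its size is $\kappa^{O(1)}$. Consequently $(\pi,z_1,z_2)$ has at most $\kappa^c$ bits, for a constant $c\ge5$ independent of $a$. Fix a rational $a\in(0,\gamma/c)$ and put
$$q=\lceil n^{(1-\gamma)/2}\rceil,\qquad\tau=\kappa^2/q,\qquad w'_i=(1-\tau)w_i+\tau1\{i=1\}.$$

To **signal** a bit, the source performs two runs of $q^2$ steps. In the first run it draws indices independently from $w$. In the second it uses $w$ for the bit $0$ and $w'$ for the bit $1$. The bit is **decoded** as $1$ exactly when the empirical outcome measures of the two runs are more than $\kappa/q$ apart. Decoding does not require knowledge of $\pi$.

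Given $\pi$ and $C$, the source chooses its indices as follows. Each $X_k$ is drawn from $\mu_{I_k}$.

1. For $k=1,\dots,n_0$, set $I_k=C_k$.
2. Draw $\ell$ indices independently from $w$. Call the resulting block of outcomes $U$.
3. Compute the prover's message $Z_1$ for $y(\pi,X^{n_0},U)$ and $U$. Signal $(\pi,Z_1)$.
4. Draw $\ell$ more indices independently from $w$. Call the resulting block of outcomes $V$.
5. Compute $Z_2$ from the challenge $V$ and the assignment $C$. Signal $Z_2$.

If $C$ does not satisfy $y$, both messages are strings of zeros. The tail has a fixed length of at most $2\ell+2q^2\kappa^c=o(n)$, and this determines $n_0$.

In the **ideal** version, the tail's indices and the prover's coins are truly random. In the **keyed** version they come from a pseudo-random generator with an independent $\kappa$-bit seed. Every index is then a polynomial-time function of $C$, that seed and the past outcomes.

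The estimator proceeds as follows.

1. Read $U,V$ and decode $\pi,Z_1,Z_2$.
2. Check that $\pi$ is a model and that every outcome occurs at least $\varepsilon\ell$ times in each of $U$ and $V$.
3. Check that the verifier accepts $(U,Z_1,V,Z_2)$ for $y(\pi,x^{n_0},U)$.
4. If all checks succeed, return $\pi$, with $\hat{\mathbf M}=\{\mu_1,\dots,\mu_N\}$. Otherwise return $\emptyset$.

A dishonest source produces its own challenges, and Step 2 is what deals with this. To force a block containing every outcome many times, the source must be able to make each outcome nearly certain. Its convex hull is then nearly all of $\mathbf P$, and no report can appreciably overstate it.

**Theorem 5** *For every law on $\mathbf X^n$, except with probability $2^{-\kappa}$, whenever the estimator returns a model $\pi$ at least one of the following holds.*

**(a)** *There is a short mechanism $C$ such that, for every $i$, the rule $\psi$ selecting the times $k\le n_0$ with $C_k=i$ satisfies*
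$$|\lambda_\psi/n_0-w_i|\le\sqrt\varepsilon,\qquad d(\bar\nu_\psi,\mu_i)\le\sqrt\varepsilon .$$

**(b)** *The observed value of $U$ or $V$ had probability greater than $e^{-\kappa^2}$ given the preceding outcomes. In this case, for every $z$, some $k$ has $p_k(z)>1-\varepsilon$.*

*In particular, the estimator is sound.*

Thus, unless the source's convex hull is nearly all of $\mathbf P$, the reported weights are certified as well as the measures. The next theorem shows that any short mechanism with stable usage frequencies can be certified without further disclosure.

**Theorem 6** *Let the short mechanism $C$ have any distribution. Suppose that, except with negligible probability, each index $i$ occupies a fraction of the body within $\varepsilon/2$ of $w_i$. In the keyed version:*

**(a)** *The estimator returns $\pi$ except with negligible probability.*

**(b)** *The triple $(C,I^n,X^n)$ is indistinguishable from its ideal version.*

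**(c)** *It is also indistinguishable from a* **forged** *version, in which the tail's indices and outcomes are produced by a polynomial-time randomized algorithm given only $n$, $\pi$ and $X^{n_0}$.*

Whatever can feasibly be learned about $C$ from the full record could therefore have been learned from the body and $\pi$. Theorem 1(b) follows by taking $C$ pseudo-random.

## 4 Conclusions and Future Work

If one-way functions exist, a set of measures can be an empirically verifiable property of a simulable source whose mechanism remains inaccessible. For these sources, simulation followed by estimation returns the original model, which is the self-consistency sought in [6]. If one-way functions do not exist, feasible subsequence analysis matches every sound estimator, up to convex hull, at infinitely many lengths.

Our sources are engineered, and we make no claim that a physical source behaves like them. Our estimator abstains on records that carry no proof, although its report can be united with that of any other sound estimator. It remains open whether a simple dynamical system can exhibit the same separation. It is also open whether one-way functions suffice when soundness must survive $o(n)$ arbitrary conditional measures, since these could include both challenge blocks.

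## Appendix A: Tools

We use the following published results.

**Pseudo-randomness [11][15].** If one-way functions exist, there are polynomial-time generators that stretch a uniform seed to any polynomial length, with output indistinguishable from uniform. There are also functions $g_s:\{0,1\}^j\to\{0,1\}^j$, with $s\in\{0,1\}^j$, computable in time polynomial in $j$, whose values at polynomially many fixed distinct points are, for uniform $s$, indistinguishable from independent uniform strings.

**Extraction [13].** For $2\kappa\le\ell'$ and $\eta>0$, there is a polynomial-time map $\mathrm{Ext}:\{0,1\}^{\ell'}\times\{0,1\}^r\to\{0,1\}^\kappa$, with $r=O(\log(\ell'/\eta))$, having this property. If the first argument is uniform on a set of at least $2^{2\kappa}$ strings, and the second is independent and uniform, then the output is within $\eta$ of uniform in total variation.

**Conditional sampling [17].** If one-way functions do not exist, then for every polynomial-time samplable pair $(Y_n,Y'_n)$ and every $c$, there is a feasible randomized $R$ such that $(Y_n,R(Y_n))$ is within $n^{-c}$ of $(Y_n,Y'_n)$ in total variation for infinitely many $n$.

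Our seed lengths are polynomially related to $n$, so they give the same meanings to "feasible" and "negligible". Circuits may have data of polynomial length built in. We use this to fix coins, to condition on auxiliary data, and to make negligible bounds uniform by building in the worst case. Rational measures are sampled with exponentially small error.

**Proof of Lemma 1.** Let $S_k$ be the partial sum in the statement and $\lambda_k=\sum_{j\le k}\psi_j$. By Hoeffding's lemma, $\exp(hS_k-h^2\lambda_k/8)$ is a supermartingale for every real $h$. Take $h=\pm8\theta$ and apply Markov's inequality. ∎

**Proof of Lemma 2.** This is the argument of [25]. Take an extractor with error $\varepsilon/2$. Let $L(u)$ list the values $1+(\mathrm{Ext}(u,\sigma)\bmod n_0)$ over all $\sigma\in\{0,1\}^r$. Reducing a uniform $\kappa$-bit integer modulo $n_0$ introduces total variation at most $n2^{-\kappa}\le\varepsilon/2$. If $2^{2\kappa}$ strings $u$ all erred by more than $\varepsilon$ in the same direction, the uniform law on those strings would contradict extraction. There are two directions. ∎

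**Proof of Lemma 3.** We combine [1] and [18]. Let $G$ be a generator from $\kappa$ to $\ell'$ bits. Commit to a bit $\beta$ by sending $G(\sigma)\oplus\beta u$, with a fresh seed $\sigma$, and open the commitment by revealing $(\beta,\sigma)$. Call $u$ exceptional if it equals $G(\sigma)\oplus G(\sigma')$ for some seeds. There are at most $2^{2\kappa}$ such strings. For any other $u$, no commitment can be opened to both bits. For every $u$, an unopened commitment is indistinguishable from a uniform string.

Reduce satisfiability of $y$ to Hamiltonicity of a directed graph, by a standard reduction that carries assignments to cycles. The message $z_1$ commits, entry by entry, to the adjacency matrices of $\ell'$ independently and uniformly relabeled copies of the graph. If $v_j=0$, then $z_2$ opens the whole $j$th matrix and gives the relabeling. If $v_j=1$, it opens only the entries of a Hamiltonian cycle. The verifier checks these openings. Padding fixes the lengths, and (a) is immediate.

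If $u$ is not exceptional and two different challenges can be answered for one $z_1$, then some committed matrix is a copy of the graph and also contains a Hamiltonian cycle. This proves (b).

The simulator knows $v$. Where $v_j=0$ it acts as the prover does. Where $v_j=1$ it commits to the all-ones matrix and opens a uniformly random Hamiltonian cycle. The opened data have exactly the prover's distribution. Replacing the polynomially many unopened commitments by uniform strings, one at a time, proves (c). ∎

## Appendix B: Soundness and Concealment

**Proof of Theorem 5.** Given the body, call $u$ **bad** if it is exceptional in Lemma 3, or if the approximation in Lemma 2 fails for one of the sets
$$\{k\le n_0:C_k=i,\ x_k=z\},$$
as $\pi,C,i,z$ vary. The number of bad strings is at most
$$2^{2\kappa}+2^{2\kappa}\,\xi\log n\cdot2^{2\kappa+1}\le2^{5\kappa}.\tag{3}$$

Call an observed block *unlikely* if its probability given the preceding outcomes is at most $e^{-\kappa^2}$. We discard three events.

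- $U$ is bad and unlikely. The bad set is determined before $U$, so this has probability at most $2^{5\kappa}e^{-\kappa^2}$.
- $U$ is not bad, $y$ is unsatisfiable, $V$ is unlikely, and the verifier accepts. Here $y,U,Z_1$ are determined before $V$. By Lemma 3(b), only one value of $V$ can succeed, so the probability is at most $e^{-\kappa^2}$.
- For some $\pi,C,i,z$,
$$\Big|\sum_{k\le n_0}1\{C_k=i\}\big(1\{X_k=z\}-p_k(z)\big)\Big|>\varepsilon n_0 .$$
Lemma 1, with $\theta=\varepsilon/2$ and $t=\varepsilon n_0/2$, bounds the probability by $2\xi(\log n)2^{2\kappa}e^{-2\varepsilon^2n_0}$.

Since $\varepsilon^2n_0\ge\kappa^2$, the total is at most $2^{-\kappa}$. Suppose none of these events occurs and the estimator returns $\pi$.

If both blocks are unlikely, then $U$ is not bad and $y$ is satisfiable. Some $C$ explains $\pi$ within $2\varepsilon$ on $L(U)$, and therefore within $3\varepsilon$ on the whole body. For the rule $\psi$ selecting the body times with $C_k=i$, this gives
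$$\Big|\frac{\lambda_\psi}{n_0}-w_i\Big|\le3\xi\varepsilon,\qquad \Big|\frac{\lambda_\psi}{n_0}\bar\nu_\psi(z)-w_i\mu_i(z)\Big|\le4\varepsilon .$$
By (1), $d(\bar\nu_\psi,\mu_i)=O(\varepsilon\log n)$, and (a) follows.

Otherwise one block has conditional probability greater than $e^{-\kappa^2}$. Each $z$ occurs in it at least $\varepsilon\ell$ times. If $p_k(z)\le1-\varepsilon$ at all those times, the block's probability would be at most
$$(1-\varepsilon)^{\varepsilon\ell}\le e^{-\kappa^2}.$$
This proves (b).

Finally, suppose all $p_k$ lie in a convex set $\mathbf K$. In case (a), each $\bar\nu_\psi$ belongs to $\mathbf K$. In case (b), $\mathbf K$ contains a measure within $\varepsilon$ of each point mass, and mixtures of these come within $\varepsilon$ of every member of $\mathbf P$. In either case every reported measure is within $\sqrt\varepsilon$ of $\mathbf K$. ∎

**Proof of Theorem 6.** For fixed $C$, the record can be sampled efficiently from the string supplying the tail's coins. A test distinguishing the keyed and ideal versions would therefore distinguish the generator's output from uniform. This proves (b). It now suffices to prove (a) and (c) for the ideal version.

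Condition on $C$ and apply Lemma 1 with $\theta=\varepsilon/4$ and $t=\varepsilon n_0/4$. Together with the hypothesis on usage frequencies, this shows that $C$ explains $\pi$ within $\varepsilon$ on the body, except with negligible probability.

The block $U$ is independent of $C$ and the body. Each of its values has probability at most $(1-\phi)^\ell\le e^{-\kappa^2}$. By (3), it is bad with negligible probability. Hence $C$ satisfies $y$, except with negligible probability.

Since $\phi\ge2\varepsilon$, Hoeffding's inequality shows that the frequency checks on $U,V$ fail with probability at most $2\xi e^{-2\kappa^2}$. It also shows that a signaling run has empirical measure within $\kappa/(2q)$ of its mean, except with probability $2\xi e^{-\kappa^2/2}$. For the bit $0$, the means of the two runs agree. For the bit $1$, their distance is
$$\tau\,d(\mu_1,\mu_0)>2\kappa/q$$
by (1). All bits are therefore decoded correctly, except with negligible probability. Lemma 3(a) now gives (a).

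For (c), the forger first draws both challenge blocks, with their indices, independently from $\pi$. It obtains $(Z_1,Z_2)$ from the simulator on $(y,U,V)$. It then samples the signaling runs and arranges the pieces in their proper order.

In the ideal version, the second challenge block is independent of everything preceding it and of the prover's coins. We may therefore draw it early there too. Condition on $C$, the body, and both challenge blocks with their indices. If $C$ satisfies $y$, the two distributions of $(Z_1,Z_2)$ are indistinguishable by Lemma 3(c). The rest of the record is obtained from these messages by the same efficient procedure in both versions. Since $C$ fails to satisfy $y$ with negligible probability, (c) follows. ∎

**Proof of Theorem 1, (a) implies (b).** Let $j=\lfloor\kappa^\beta\rfloor$ for a small constant $\beta\in(0,1)$, and draw $s$ uniformly from $\{0,1\}^j$. Define $C_k=i$ when
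$$2^{-j}g_s(k)\in[w_1+\dots+w_{i-1},\ w_1+\dots+w_i).$$
For small enough $\beta$, this circuit has a description of at most $\kappa$ bits. The body's indices are indistinguishable from *i.i.d.* indices with law $w$. The usage hypothesis of Theorem 6 is feasibly testable and holds for *i.i.d.* indices by Hoeffding's inequality, so it holds here.

The key consists of $s$ and the tail's seed, at most $2\kappa\le n^\gamma$ bits in all. Theorems 5 and 6 give soundness and exact recovery. It remains to prove concealment with $\delta=n^{-1/2+\gamma}$. Since $a<\gamma/4$, we have $\tau\log^2n=o(\delta)$.

The real record $(I^n,X^n)$ is indistinguishable from each of two records:

- $R_1$, the ideal version;
- $R_2$, a body of *i.i.d.* pairs with law $\pi$, followed by a forged tail.

For $R_2$, first apply Theorem 6(c). The forger does not use $s$, so we may then replace the values of $g_s$ by independent uniform strings. We analyze body times in $R_2$ and tail times in $R_1$. Expectations of bounded feasible quantities transfer to the real record with negligible error.

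*No prediction.* For $k\le n_0$, the expectation in Definition 2(a) vanishes in $R_2$. For $k>n_0$, condition in $R_1$ on $C$, the prover's coins and the past. The index has law $w$ or $w'$, so the law of $(I_k,X_k)$ is within $\tau$ of $\pi$ in total variation. The absolute value of the expectation is thus at most $\tau\mathrm ED$.

*No reconstruction.* In $R_2$, the tail depends on the body only through its outcomes. For $k\le n_0$, the law of $I_k$ given $(I^{-k},X^n)$ is therefore exactly $\pi(\cdot\mid X_k)$.

For $k>n_0$, condition in $R_1$ on $C$ and the prover's coins. The weights $w^{(k)}\in\{w,w'\}$ used at any tail time are then determined by the earlier outcomes. In the probability of a full record, the only factor involving $i_k$ is $w^{(k)}_{i_k}\mu_{i_k}(x_k)$. Given the rest of the record, the law of $I_k$ is consequently a mixture of $\pi(\cdot\mid x_k)$ and the point mass at $1$. The latter has weight at most
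$$\frac{\tau\mu_1(x_k)}{(1-\tau)\mu_0(x_k)}\le\frac{\tau}{(1-\tau)\phi}\le\delta .$$
This gives Definition 2(b).

*Homogeneity in hindsight.* For a rule $\psi$, split
$$\sum_k\psi_k\big(1\{X_k=z\}-\mu_0(z)\big)=S_{\rm body}(z)+S_{\rm tail}(z),$$
and split $\lambda_\psi$ likewise. If $\lambda_\psi\ge m$ and $d(\bar\mu_\psi,\mu_0)>\theta+\delta$, then at least one of the following holds:
$$\max_z|S_{\rm body}(z)|>\tfrac\theta2\lambda_{\rm body}+\tfrac{\theta m}4,\tag{4}$$
$$\max_z|S_{\rm tail}(z)|>\big(\tfrac\theta2+\delta\big)\lambda_{\rm tail}+\tfrac{\theta m}4.\tag{5}$$

In $R_2$, Lemma 1 bounds the probability that any member of $\Psi$ satisfies (4) by $2\xi2^be^{-\theta^2m}$. In $R_1$, all conditional measures in the tail are within $\tau\le\delta$ of $\mu_0$, so the same bound holds for (5).

These bounds apply in particular to the rule chosen by the analyst. For that rule, (4) and (5) are feasible events, since their thresholds can be tabulated for the possible integer counts. We may therefore transfer the two bounds separately to the real record. Their sum is the bound in Definition 2(c). ∎

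## Appendix C: Necessity and Consequences

**Proof of Theorem 2.** A negligible change in total variation does not affect the conclusion, so assume that the source is sampled exactly. Put $\eta=\min(\theta,1)/8$, and fix an $\eta$-dense set of rational measures $\{\rho_1,\dots,\rho_J\}$ in $\mathbf P$.

Choose a time $k$ independently of the record, giving each time probability at least $1/(2n)$. Apply conditional sampling, with error $n^{-2}$, to the pair $((k,X^{k-1}),X_k)$. For infinitely many $n$, the output laws $\tilde p_k$ of the resulting procedure satisfy
$$\sum_k\mathrm E\,d(\tilde p_k,p_k)\le2/n .$$
Restrict attention to these lengths. Estimate each $\tilde p_k$ from $n$ independent runs, and round the estimate to a nearest $\rho_j$. Markov's and Hoeffding's inequalities, followed by fixing the coins, give deterministic feasible forecasts $\hat p_k$ for which the event
$$\mathcal G=\{d(\hat p_k,p_k)\le2\eta\text{ for all }k\}$$
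has probability tending to one.

Let $\psi^j$ select the times with $\hat p_k=\rho_j$. Put $S(x^n)=\{j:\lambda_{\psi^j}\ge m\}$, which is nonempty for large $n$.

For each nonempty $S\subseteq\{1,\dots,J\}$, let $\mathbf K_S$ be the closed $2\eta$-neighborhood in $\mathbf P$ of $ch\{\rho_j:j\in S\}$. This convex set contains a measure $\rho_S$ whose atoms are all at least $\eta/\xi$, obtained by mixing one of its $\rho_j$ with the uniform measure. Define a source $Q_S$ that uses $p_k$ when $p_k\in\mathbf K_S$ and uses $\rho_S$ otherwise, including at histories of $P_n$-probability zero.

On a record in $\mathcal G$ with $S(x^n)=S$, at most $Jm$ conditional measures have been replaced. Hence
$$P_n(x^n)\le(\xi/\eta)^{Jm}Q_S(x^n).$$
It follows that
$$P_n\big(\mathcal G,\ S(X^n)=S,\ \hat{\mathbf M}\not\subseteq[\mathbf K_S]^\eta\big)\le(\xi/\eta)^{Jm}\,Q_S\big(\hat{\mathbf M}\not\subseteq[\mathbf K_S]^\eta\big).$$
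All conditional measures of $Q_S$ lie in $\mathbf K_S$. By soundness, the right side tends to zero for either choice of $m$ in the theorem. There are only finitely many sets $S$.

Finally, Lemma 1 with parameters $\eta$ and $\eta m$ shows that, with probability tending to one, $d(\bar\mu_{\psi^j},\bar\nu_{\psi^j})\le2\eta$ for all $j\in S(X^n)$. On $\mathcal G$, also $d(\bar\nu_{\psi^j},\rho_j)\le2\eta$. Every reported measure is then within $\eta+2\eta+4\eta<\theta$ of the stated convex hull. ∎

**Completion of the proof of Theorem 1.** Assume (b), and take any fixed model. Its keyed source is simulable, and the estimator reports $\mu_1\ne\mu_0$. Definition 2(c), with $b=0$ and $m=\log n$, gives the required homogeneity. Thus (c) holds.

Assume (c), and suppose that one-way functions do not exist. Apply Theorem 2 with accuracy $\theta/2$. With probability tending to one, the finitely many empirical measures in its conclusion all lie in $B(\theta/2,\mu_0)$. Along an infinite set of lengths, therefore, $P_n(\hat{\mathbf M}\subseteq B(\theta,\mu_0))\to1$. This contradicts (c). ∎

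**Proof of Theorem 3.** We may take $\theta$ rational. The event $\mathcal E=\{\hat{\mathbf M}\not\subseteq B(\theta,\mu_0)\}$ is then feasible. By soundness it has negligible probability under the *i.i.d.* law $\mu_0^n$. Fix a positive integer $c$ and define
$$W_k(x^k)=n^{-c}+\mu_0^n(\mathcal E\mid x^k),\qquad f_k(z)=\frac{W_k(x^{k-1}z)}{W_{k-1}(x^{k-1})}-1 .$$
With $\phi=\min_z\mu_0(z)$, we have
$$\sum_z\mu_0(z)f_k(z)=0,\qquad0<1+f_k(z)\le1/\phi .$$

Polynomially many simulated continuations estimate $W_k$ within $n^{-c-3}$, with failure probability smaller than the reciprocal of the number of histories. Fixing the coins gives a feasible approximation to $f_k(z)$ whose error is $O(n^{-2})$ at every history.

By randomizing $D$ and separating positive and negative parts, (2) extends to bounded feasible real-valued $D$, with $\mathrm E|D|$ on the right. Apply it to the approximations of $f_k(z)$ and $f_k(z)^2$. Since $\delta\le\phi/2$, expectations under the source satisfy
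$$\mathrm Ef_k(X_k)\le\delta\sum_z\mathrm E|f_k(z)|+O(n^{-2}),$$
$$\mathrm Ef_k(X_k)^2\ge\frac\phi2\sum_z\mathrm Ef_k(z)^2-O(n^{-2}).$$
Taylor's theorem gives $\log(1+t)\le t-\phi^2t^2/2$ whenever $0<1+t\le1/\phi$. Therefore
$$\mathrm E\log\frac{W_k}{W_{k-1}}\le\sum_z\mathrm E\Big(\delta|f_k(z)|-\frac{\phi^3}4f_k(z)^2\Big)+O(n^{-2})\le\frac{\xi\delta^2}{\phi^3}+O(n^{-2}).$$

Now $W_0\le2n^{-c}$, while $W_n\ge1$ on $\mathcal E$ and $W_n=n^{-c}$ elsewhere. Summing over $k$ gives
$$c\,P_n(\mathcal E)\log n\le\xi n\delta^2/\phi^3+1 .$$
Since $n\delta^2=O(\log n)$ and $c$ is arbitrary, $P_n(\mathcal E)\to0$. ∎

**Proof of Theorem 4.** Put $t_0=\mu_0(\mathbf A)$ and $Y_k=1\{X_k\in\mathbf A\}$. Let $h_k\in[-1,1]$ be the slope of the chord of $t\mapsto|t-t_0|$ over $[l_k,r_k]$. For a one-point interval, use the sign of $l_k-t_0$. Then
$$|t-t_0|\le h_k(t-t_0)+\tfrac12(r_k-l_k)\qquad(l_k\le t\le r_k).\tag{6}$$
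This is immediate unless $l_k<t_0<r_k$. In that case it follows from convexity, because the chord's value at $t_0$ is $2(r_k-t_0)(t_0-l_k)/(r_k-l_k)\le(r_k-l_k)/2$.

Let $e_k=r_k$ if $Y_k=1$, and $e_k=1-l_k$ otherwise. The test rejects exactly when all four of these conditions hold:

1. The estimator returns $\pi$.
2. Over each of the blocks $U$ and $V$, the product of the $e_k$ is at most $3^{-\kappa^2}$.
3. $\sum_{k\le n_0}h_k(Y_k-t_0)\le\varepsilon n_0$.
4. The average width is at most $\Delta-\eta$.

For (a), suppose a correct forecaster is rejected. Correctness gives $p_k(X_k)\le e_k$, so Condition 2 excludes alternative (b) of Theorem 5. Outside an event of negligible probability, alternative (a) holds. The triangle inequality along its $N$ subsequences yields
$$\sum_{k\le n_0}|p_k(\mathbf A)-t_0|\ge(\Delta/2-o(1))\,n .$$
By Azuma's inequality, $\sum_{k\le n_0}h_k(p_k(\mathbf A)-Y_k)\le\varepsilon n_0$ except with negligible probability. Inequality (6) and Conditions 3 and 4 then bound the displayed sum above by $2\varepsilon n+(\Delta-\eta)n/2$. This is a contradiction for large $n$, which proves (a).

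For (b), Condition 1 holds except with negligible probability by Theorem 6. Condition 3 fails with negligible probability in $R_2$, by Azuma's inequality.

For Condition 2, work in $R_1$. At a challenge time with width at most $1-\eta$, one of $r_k$ and $1-l_k$ is at most $1-\eta/2$. The corresponding value of $Y_k$ has conditional probability at least $\phi$. Over either block, therefore,
$$\mathrm E\prod_k\big(e_k\,1\{r_k-l_k\le1-\eta\}\big)\le(1-\phi\eta/2)^\ell .$$
Since $\ell=\kappa^4$, Markov's inequality shows that there is only negligible probability that all widths are at most $1-\eta$ and Condition 2 fails.

For a feasible forecaster, both failure events are feasible, so their bounds transfer to the real source. Except with negligible probability, the two width restrictions in (b) thus imply all four conditions. ∎

## References

[1] BLUM, M. How to prove a theorem so no one else can claim it. In *Proceedings of the International Congress of Mathematicians* (1986), 1444–1451.

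[2] CHUNG, K.-M., LUI, E., AND PASS, R. Can theories be tested? A cryptographic treatment of forecast testing. In *Innovations in Theoretical Computer Science* (2013).

[3] COZMAN, F., AND CHRISMAN, L. Learning convex sets of probability from data. Tech. Rep. CMU-RI-TR-97-25, Carnegie Mellon University, 1997.

[4] DE COOMAN, G., AND DE BOCK, J. Randomness is inherently imprecise. *International Journal of Approximate Reasoning 141* (2022). arXiv:2103.00071.

[5] DODIS, Y., ONG, S. J., PRABHAKARAN, M., AND SAHAI, A. On the (im)possibility of cryptography with imperfect randomness. In *Foundations of Computer Science* (2004).

[6] FIERENS, P. I., AND FINE, T. L. Towards a chaotic probability model for frequentist probability: The univariate case. In *Proceedings of ISIPTA '03* (2003).

[7] FIERENS, P. I., RÊGO, L. C., AND FINE, T. L. A frequentist understanding of sets of measures. *Journal of Statistical Planning and Inference 139* (2009), 1879–1892.

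[8] FORTNOW, L., AND VOHRA, R. V. The complexity of forecast testing. *Econometrica 77* (2009), 93–105.

[9] FRÖHLICH, C., DERR, R., AND WILLIAMSON, R. C. Strictly frequentist imprecise probability. *International Journal of Approximate Reasoning 168* (2024).

[10] FRÖHLICH, C., AND WILLIAMSON, R. C. Data models with two manifestations of imprecision. Preprint, 2024.

[11] GOLDREICH, O., GOLDWASSER, S., AND MICALI, S. How to construct random functions. *Journal of the ACM 33* (1986), 792–807.

[12] GOLDREICH, O., MICALI, S., AND WIGDERSON, A. Proofs that yield nothing but their validity, or all languages in NP have zero-knowledge proof systems. *Journal of the ACM 38* (1991).

[13] GURUSWAMI, V., UMANS, C., AND VADHAN, S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM 56* (2009).

[14] HAITNER, I., REINGOLD, O., AND VADHAN, S. Efficiency improvements in constructing pseudorandom generators from one-way functions. *SIAM Journal on Computing 42* (2013).

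[15] HÅSTAD, J., IMPAGLIAZZO, R., LEVIN, L. A., AND LUBY, M. A pseudorandom generator from any one-way function. *SIAM Journal on Computing 28* (1999), 1364–1396.

[16] IMPAGLIAZZO, R., AND LEVIN, L. A. No better ways to generate hard NP instances than picking uniformly at random. In *Foundations of Computer Science* (1990), 812–821.

[17] IMPAGLIAZZO, R., AND LUBY, M. One-way functions are essential for complexity based cryptography. In *Foundations of Computer Science* (1989), 230–235.

[18] NAOR, M. Bit commitment using pseudorandomness. *Journal of Cryptology 4* (1991), 151–158.

[19] PERSIAU, F., DE BOCK, J., AND DE COOMAN, G. On the (dis)similarities between stationary imprecise and non-stationary precise uncertainty models in algorithmic randomness. arXiv:2204.09499, 2022.

[20] RÊGO, L. C., AND FINE, T. L. Estimation of chaotic probabilities. In *Proceedings of ISIPTA '05* (2005).

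[21] SANTHA, M., AND VAZIRANI, U. V. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences 33* (1986), 75–87.

[22] SCHRIFT, A. W., AND SHAMIR, A. Universal tests for nonuniform distributions. *Journal of Cryptology 6* (1993), 119–133.

[23] WALLEY, P., AND FINE, T. L. Towards a frequentist theory of upper and lower probability. *Annals of Statistics 10* (1982), 741–761.

[24] YAO, A. C. Theory and applications of trapdoor functions. In *Foundations of Computer Science* (1982), 80–91.

[25] ZUCKERMAN, D. Randomness-optimal oblivious sampling. *Random Structures and Algorithms 11* (1997), 345–367.
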